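# A Note on the Complexity of Minimizing Uniformly Convex Functionals with Hölder Gradient in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $B\ne\{0\}$ be a real reflexive Banach space and let $f\colon B\to\mathbb R$ be Gateaux differentiable, with $F=\operatorname{grad}f$. We write $(y,x)$ for the value of $y\in B^*$ at $x\in B$, and $D_r$ for the closed ball of radius $r$ about $0$. Diviš [7] studied the process of steepest descent

$$x_{n+1}=x_n-\alpha_nAF(x_n),\tag{1}$$

where $A$ is a duality mapping. It is shown there that, for suitable $\alpha_n$, the process converges to the minimum point $x_0$ if $B$ is strictly convex and $F$ is Hölder continuous on balls and uniformly monotone. For a modulus of power type, the conditions on $F$ read

$$\|F(x)-F(y)\|\le M(r)\|x-y\|^\delta\qquad(r>0,\ x,y\in D_r),\tag{2}$$

$$(F(x)-F(y),x-y)\ge\|x-y\|^q\qquad(x,y\in B).\tag{3}$$

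Here $M$ is positive, continuous and nondecreasing on $[0,\infty)$. A constant factor on the right of (3) can be divided out of $f$ and $M$. We allow $0\le\delta\le1$ and $q\ge2$, and we require $q>1+\delta$. This excludes only the case $\delta=1$, $q=2$, where convergence is geometric.

No quantitative assumption is made on the geometry of $B$. We ask how many evaluations the best method needs when (2), (3) and a bound $\|x_0\|\le R$ are all that is assumed. Let $\mathcal F(B)$ be the class of these functionals, and put

$$p=1+\delta,\qquad \gamma=\delta+\frac pq,\qquad \chi=\inf_{r>0}\frac{M(r)}{r^{q-p}},\qquad N(\varepsilon)=\left(\frac{M(R)\,\chi^{p/q}}{\varepsilon^{q-p}}\right)^{1/\gamma}.$$

We show that, for small $\varepsilon$, a constant multiple of $N(\varepsilon)$ evaluations locates $x_0$ within $\varepsilon$ in every $B$. If $\chi$ exceeds a constant, there is a space in which no method can do with fewer, up to a constant factor, even if it is randomized and uses derivatives of all orders. All these constants depend only on $\delta$ and $q$. Thus the answer depends on $M$ through just two numbers, and $\chi$ may be determined by the values of $M$ far outside the ball containing $x_0$.

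Accelerated methods for Hölder gradients go back to Nemirovskii and Nesterov [11]; see [1] for general norms. Their estimates contain the size of an auxiliary uniformly convex "prox-function", as do those of Juditsky and Nesterov [10] for Lipschitz functionals. Lower bounds for uniformly convex functionals are known for the Euclidean norm [2, 10]. The closest work is that of Diakonikolas and Guzmán [6]. They treat sums of a convex functional with Hölder gradient and a uniformly convex functional that is *known to the method*. In any norm they obtain, up to a logarithm, the bound $N(\varepsilon)$ without the factor containing $\chi$, and they prove nearly matching lower bounds in the classical sequence spaces. Consequently, examples with a fixed uniformly convex summand cannot produce that factor. In our examples this summand must itself be discovered, one coordinate at a time.

Below, $c,C,C_1,\dots$ are positive constants depending only on $\delta$ and $q$. "Small $\varepsilon$" means below a threshold depending on $\delta,q,M,R$. Integration of (2) and (3) along a segment gives

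$$\frac1q\|y-x\|^q\le f(y)-f(x)-(F(x),y-x)\le M(r)\|y-x\|^p,\tag{4}$$

the second inequality for $x,y\in D_r$.

We need two preliminary facts. The first is that the hypotheses supply their own prox-function. For the corresponding renorming theorems, see [4].

**PROPOSITION 1.** *If $\mathcal F(B)$ is not empty, then $\chi>0$, and there is a continuous, Gateaux differentiable $\psi\colon B\to[0,\infty)$ which satisfies the first inequality in (4), with $\psi(0)=0$ and $\psi\le2\chi$ on $D_1$.*

*Proof.* Fix $f_1\in\mathcal F(B)$, with gradient $F_1$. By (4), $M(r)r^p\ge r^q/q$ for every $r$, so $\chi>0$. Choose $r$ with $M(r)r^{p-q}\le2\chi$, and put
$$\psi(x)=r^{-q}\big[f_1(rx)-f_1(0)-r(F_1(0),x)\big].$$
The assertions follow from (4). ∎

The second fact concerns a norm defined by the branches of a tree, in the manner of James [9]. Fix an integer $\ell\ge1$. Let $T=\bigcup_{k=1}^\ell\mathbb N^k$, and let $|\cdot|$ be the norm of $H=\ell_2(T)$. A *branch* $\omega\in\mathbb N^\ell$ is identified with the set of its initial segments, and $\mathbf 1_\omega\in H$ is its indicator. For $z\in H$ put $z^\omega_k=z(\omega_1,\dots,\omega_k)$ and $z_0^\omega=0$. Let $X$ be $H$ with the norm

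$$\|z\|^2=\frac{|z|^2}{\ell}+\sup_{v\in T}z(v)^2+\sup_\omega\sum_{k=1}^\ell(z^\omega_k-z^\omega_{k-1})^2.\tag{5}$$

This norm is strictly convex, and

$$\tfrac16\|z\|^2\le|z|^2\le\ell\|z\|^2,\qquad \|\mathbf 1_\omega\|\le2.\tag{6}$$

**PROPOSITION 2.** *For each $t>0$ there is a smooth function $e\colon\mathbb R^2\to\mathbb R$, vanishing near the origin, such that for every branch $\omega$ the functional*

$$Q_\omega(z)=|z|^2+\sum_{k=2}^\ell e(z^\omega_{k-1},z^\omega_k)$$

*satisfies $Q_\omega(t\mathbf 1_\omega)=t^2$ and*

$$\tfrac1{13}\|h\|^2\le Q_\omega''(z)(h,h)\le3\ell\|h\|^2\qquad(z,h\in X).\tag{7}$$

*Proof.* Put $E(w_1,w_2)=\ell(w_2-w_1)^2-w_2^2$. For $\theta_2,\dots,\theta_\ell\in[0,1]$ consider the quadratic form
$$S(h)=|h|^2+\sum_{k=2}^\ell\theta_kE(h^\omega_{k-1},h^\omega_k).$$
We claim that

$$\tfrac1{13}\|h\|^2\le S(h)\le\ell\|h\|^2.\tag{8}$$

The upper estimate is immediate from (5). For the lower one we may assume that each $\theta_k$ is $0$ or $1$, since $S$ is affine in these numbers. Join the vertices $k-1$ and $k$ of $\omega$ when $\theta_k=1$. This partitions $T$ into paths $I$, the vertices off $\omega$ being one-point paths. We have $S=\sum_IS_I$, where $S_I$ is the square of the first coordinate on $I$ plus $\ell$ times the sum of the squared increments along $I$.

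By the Cauchy–Schwarz inequality, $h(v)^2\le2S_I$ for $v\in I$. Hence each of the first two terms of (5) is at most $2S$. Now take any branch $\omega'$. Its squared increments inside the paths add up to at most $S$. A squared increment from $I$ to a different path $I'$ is at most $4(S_I+S_{I'})$, and the initial one is at most $2S_I$ for the first path met. Since $\omega'$ enters and leaves each path at most once, the third term of (5) is at most $9S$. This proves (8).

Take a smooth $\vartheta\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\Lambda\ge1$ put
$$\theta(w)=\vartheta\big(\Lambda^{-1}\log(|w|/t)\big),\qquad \theta(0)=0,\qquad e=\theta E.$$
The first and second derivatives of $\theta$ are $O(\Lambda^{-1}|w|^{-1})$ and $O(\Lambda^{-1}|w|^{-2})$. Therefore $e''=\theta E''+O(\ell/\Lambda)$ uniformly on $\mathbb R^2$. By (6),
$$Q_\omega''(z)(h,h)=2S(h)+O(\ell^2/\Lambda)\|h\|^2,$$
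where $\theta_k=\theta(z^\omega_{k-1},z^\omega_k)$. For large $\Lambda$, (7) follows from (8). Finally $e(t,t)=-t^2$, so $Q_\omega(t\mathbf 1_\omega)=t^2$. ∎

*Remark 1.* A *method* is a rule that assigns points $x_1,x_2,\dots$ to each continuous functional $f$ on $B$, subject to two conditions. The point $x_1$ does not depend on $f$. The point $x_{n+1}$ is unchanged if $f$ is replaced by a functional that agrees with it near $x_1,\dots,x_n$. This covers any use of values and derivatives at the earlier points; where a prescription is undefined, put $x_{n+1}=0$. A *randomized method* is a family of methods indexed by a probability space, such that the $x_n$ are measurable for each $f$. A method may depend on $B,\delta,q,M,R,\varepsilon$, and only evaluations are counted.

The two bounds are as follows.

**THEOREM 1.** *Let $B$ be reflexive and $\mathcal F(B)$ nonempty. For all small $\varepsilon$ there is a method which, for every $f\in\mathcal F(B)$, makes at most $CN(\varepsilon)$ evaluations of $F$ and finds a point $x$ with*

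$$f(x)-f(x_0)\le\varepsilon^q/q,\qquad\text{and hence}\qquad\|x-x_0\|\le\varepsilon.$$

**THEOREM 2.** *There is a constant $\chi_0=\chi_0(\delta,q)$ with the following property. If $\chi\ge\chi_0$, there exists a separable, reflexive, strictly convex space $B$, depending only on $\delta,q,\chi$, such that for all small $\varepsilon$ and every randomized method some $f\in\mathcal F(B)$ satisfies, with probability at least $9/10$,*

$$\|x_n-x_0\|>\varepsilon\qquad\text{for all }n\le cN(\varepsilon).$$

*Remark 2.* Theorem 1 combines Proposition 1 with the scheme of [1, 11], and we include its short proof. The main result is Theorem 2.

To see the role of $\chi$, take
$$M(r)=\max(M_0,\chi r^{q-p}),\qquad\chi_0\le\chi\le M_0R^{p-q}.$$
All these classes impose the same conditions on $D_R$, yet the number of evaluations needed varies like $\chi^{p/(q\gamma)}$.

The case $\delta=0$, $q=2$, with $\chi$ as large as possible, is of separate interest. After rescaling, the functionals are $\mu$-strongly convex and $G$-Lipschitz on $D_R$. If $G/(\mu R)\ge\chi_0$, then reaching a small error $\Delta$ in the value of $f$ takes, in the worst space, a number of evaluations of order

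$$\frac{G}{\mu R}\cdot\frac{G^2}{\mu\Delta}.$$

The second factor is the classical answer in Hilbert space. So the factor measuring the prox-function in [10, Theorem 1] cannot be removed.

*Proof of Theorem 1.* Suppose that a point $y_0$ with $\|y_0-x_0\|\le r$ is known. The ball $D=y_0+D_r$ lies in $D_{R+2r}$. Put
$$\psi_D(x)=r^q\psi\big((x-y_0)/r\big).$$
This functional satisfies the first inequality in (4), and $0\le\psi_D\le2\chi r^q$ on $D$. For an integer $n\ge1$ put

$$W=4M(R+2r)n^{2-p},\qquad d=r(\chi/n)^{1/q},\qquad\beta=qWd^{p-q}.$$

Starting with $v_0=y_0$, define for $k=1,\dots,n$

$$u_k=\frac{(k-1)^2y_{k-1}+(2k-1)v_{k-1}}{k^2},\qquad l_k(x)=f(u_k)+(F(u_k),x-u_k),$$

$$v_k=\operatorname*{argmin}_{D}\Big(\beta\psi_D+\sum_{i\le k}(2i-1)l_i\Big),\qquad y_k=\frac{(k-1)^2y_{k-1}+(2k-1)v_k}{k^2}.$$

The minimum exists by reflexivity, and $v_k$ does not depend on the constants $f(u_i)$. Let $V_k$ be the minimum value, with $V_0=0$, and let $d_k=\|v_k-v_{k-1}\|$. Since $\|y_k-u_k\|\le2d_k/k$ and $l_k\le f$, (4) gives

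$$k^2f(y_k)\le(k-1)^2f(y_{k-1})+(2k-1)l_k(v_k)+Wd_k^p.$$

The uniform convexity of $\psi_D$ and the minimality of $v_{k-1}$ give

$$V_k\ge V_{k-1}+(2k-1)l_k(v_k)+\beta d_k^q/q.$$

Now $Wd_k^p-\beta d_k^q/q\le Wd^p$, as one sees by separating the cases $d_k\le d$ and $d_k>d$. Hence $n^2f(y_n)\le V_n+nWd^p$. Also
$$V_n\le2\beta\chi r^q+n^2f(x_0),\qquad\beta\chi r^q=qnWd^p.$$
Consequently

$$f(y_n)-f(x_0)\le(8q+4)M(R+2r)\,r^p\chi^{p/q}n^{-\gamma}.$$

For
$$n=\big\lceil C\big(M(R+2r)\chi^{p/q}r^{p-q}\big)^{1/\gamma}\big\rceil$$
the right side is at most $(r/2)^q/q$, and then $\|y_n-x_0\|\le r/2$.

Start from $0$ and apply this successively with $r=R,R/2,R/4,\dots$, as long as $r>\varepsilon$. Apart from a number of stages independent of $\varepsilon$, we have $M(R+2r)\le2M(R)$. Since $q>p$, summing the geometric series gives at most $CN(\varepsilon)$ evaluations for small $\varepsilon$. ∎

*Remark 3.* For $\delta>0$ and large $\chi$, the process (1) with the coefficients of [7] does not attain this rate. Those coefficients satisfy $\|x_{n+1}-x_n\|^\delta\le\|F(x_n)\|/2$. On $B=\mathbb R$ take $f(x)=2^{q-2}|x-x_0|^q/q$, which belongs to $\mathcal F(B)$ if $x_0\ne0$ is small, and start at $0$. Then
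$$|x_{n+1}-x_n|\le C|x_n-x_0|^{(q-1)/\delta},$$
so at least $c\,\varepsilon^{-(q-p)/\delta}$ steps are needed. The optimal exponent $(q-p)/\gamma$ is smaller.

*Proof of Theorem 2.* We construct $f=\Psi+\lambda g$. The summand $\Psi$ is uniformly convex, but is small at a point $\bar x$ supported on certain hidden branches. The summand $g$ forces $x_0$ to have large coordinates on those branches. Each evaluation reveals at most one more of their vertices. The use of a smoothed maximum follows [8], and that of chains of coordinates with flat regions follows [5, 12].

*Step 1: The space and the parameters.* Let $B=\mathbb R\times\ell_q(X)$. For $x=(s,z)$, $z=(z_1,z_2,\dots)$, put

$$\|x\|=\|z\|+\tfrac12\Big(|s|+\sqrt{s^2+\|z\|^2}\Big).$$

This space is separable, reflexive and strictly convex, and

$$|s|+\|z\|\le\|x\|\le|s|+\tfrac32\|z\|.\tag{9}$$

Choose $0<R'<R$ with $M(R')\ge M(R)/2$, and put $a=(R+R')/2$. The integer $\ell$ and an even integer $L\ge2$ will be fixed in Step 4. Put

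$$\rho=6\varepsilon,\qquad t=\rho L^{-1/q},\qquad J=L\ell,\qquad\eta=\frac t{28J}.$$

Take $e$ from Proposition 2, and choose $0<\tau\le\eta/2$ so that $e=0$ on $(-\tau,\tau)^2$.

Let $\omega^1,\dots,\omega^L$ be branches, for the moment arbitrary. For $b\le L$ and $k\le\ell$, let $\xi_{b,k}(x)$ be the coordinate of $z_b$ at the $k$th vertex of $\omega^b$. We number the pairs $(b,k)$ lexicographically by $j=1,\dots,J$, and write also $\xi_j$. Put

$$x^a=(a,0),\qquad\bar x=(a,\,t\mathbf 1_{\omega^1},\dots,t\mathbf 1_{\omega^L},0,\dots).$$

*Step 2: The uniformly convex summand.* Let $K$ be the closed unit ball of $X$. For $u>0$ put
$$m_u(z)=\min_{y\in uK}|z-y|^2,$$
and let $\Pi_u$ be the nearest-point projection of $H$ onto $uK$. The gradient of $m_u$ is $2(z-\Pi_uz)$. For $h=z-z'$ and $w=h-(\Pi_uz-\Pi_uz')$, the basic property of projections gives $\langle w,h\rangle\ge|w|^2$, and so $|w|\le|h|$. Moreover $\|w\|\ge\|h\|-2u$. By (6), the gradient $m_u'$ is $2\ell$-Lipschitz from $X$ to $X^*$, and

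$$(m_u'(z)-m_u'(z'),h)\ge\tfrac13(\|h\|-2u)_+^2.\tag{10}$$

It vanishes on $uK$.

For $b\le L$ put $\sigma_b=2t$ and $Q_b=Q_{\omega^b}$. For $b>L$ put $\sigma_b=0$ and $Q_b=|\cdot|^2$, which also satisfies (7). Define on $X$

$$\phi_b(z)=\sigma_b^{q-2}Q_b(z)+\int_{\sigma_b}^\infty m_u(z)\,d(u^{q-2}).$$

For $q=2$ this means $\phi_b=Q_b$. Both $\phi_b$ and its gradient vanish at $0$. The right side of (10) is at least $\|h\|^2/12$ when $u\le\|h\|/4$. Together with (7), this gives

$$(\phi_b'(z)-\phi_b'(z'),h)\ge\tfrac1{13}\max(\sigma_b,\|h\|/4)^{q-2}\|h\|^2\ge c\|h\|^q.\tag{11}$$

Since $m_u'$ vanishes on $uK$, we also have

$$\|\phi_b'(z)-\phi_b'(z')\|\le3\ell\max(\sigma_b,\|z\|,\|z'\|)^{q-2}\|h\|.\tag{12}$$

Now put

$$\Psi(x)=C_1\Big[\frac{|s|^q-a^q}q-a^{q-1}(s-a)+\sum_{b=1}^\infty\phi_b(z_b)\Big].$$

We have $\sum_b\sigma_b^q=(2\rho)^q$. Apply Hölder's inequality with exponents $q/(q-2),q,q$ to (12). It shows that the series converges, that $\Psi$ is differentiable, and that $\Psi'$ has Lipschitz constant at most $C\ell\max(r,\rho)^{q-2}$ on $D_r$. Hence

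$$\|\Psi'(x)-\Psi'(y)\|\le C_2\ell\max(r,\rho)^{q-p}\|x-y\|^\delta\qquad(x,y\in D_r).\tag{13}$$

By (9) and (11), we can choose $C_1$ so that $\Psi'$ satisfies (3). Both $\Psi$ and $\Psi'$ vanish at $x^a$. The integrals vanish at $\bar x$, because $\|t\mathbf 1_\omega\|\le2t$. Therefore

$$\Psi(x)\ge\frac1q\|x-x^a\|^q,\qquad\Psi(\bar x)=C_1L(2t)^{q-2}t^2=C_3\rho^q.\tag{14}$$

*Step 3: The second summand.* For $\pi\in\mathbb R^J$ put $P_{b,k}=\sum_{i\ge k}\pi_{b,i}$. With $q'=q/(q-1)$, define a norm $\nu$ by

$$\nu(\pi)^2=\Big(\sum_j\pi_j\Big)^2+\Big(\sum_b\Big(\sum_kP_{b,k}^2\Big)^{q'/2}\Big)^{2/q'}.$$

Each coordinate vector has $\nu^2\le2\ell$, so $\nu(\pi)\le\sqrt{2\ell}\,\|\pi\|_1$. In $L_{q'}$, $1<q'\le2$, one has [3]
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(q'-1)\|y\|^2.$$
Since $\ell_{q'}(\ell_2)$ embeds isometrically in $L_{q'}$, the same inequality holds for $\nu$.

Define $U\pi\in B^*$ by $(U\pi,x)=\sum_j\pi_j(s-\xi_j(x))$. Summation by parts, with $\xi_{b,0}=0$, gives
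$$\sum_k\pi_{b,k}\xi_{b,k}=\sum_kP_{b,k}(\xi_{b,k}-\xi_{b,k-1}).$$
From (5) and (9) we obtain

$$\|U\pi\|\le\min(\|\pi\|_1,\nu(\pi)).\tag{15}$$

Put $\zeta_{b,k}=t-\eta(5\ell b+k)$, so that $t-6\eta J\le\zeta_j<t$. Let $\Sigma=\{\pi\ge0:\sum_j\pi_j\le1\}$, and define

$$g(x)=\max_{\pi\in\Sigma}\Big\{\sum_j\pi_j\big(s-a+\zeta_j-\xi_j(x)\big)-\frac\eta2\nu(\pi)^2\Big\}-\frac{s-a}2.$$

This is a convex functional, and the maximizer $\pi(x)$ is unique. Let $\pi=\pi(x)$ and $\pi'=\pi(x')$. Compare each with their midpoint and add the two inequalities. This gives

$$\frac{\eta}{2(q-1)}\nu(\pi-\pi')^2\le(U(\pi-\pi'),x-x').$$

By (15), $\pi(x)$ is Lipschitz continuous in $x$. So $g$ is differentiable, and $g'(x)$ differs from $U\pi(x)$ by a constant functional. Using both estimates in (15), we get

$$\|g'(x)-g'(x')\|\le\min\big(2,\,2q\eta^{-1}\|x-x'\|\big)\le C\eta^{-\delta}\|x-x'\|^\delta.\tag{16}$$

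We record three further properties.

(a) *For small $\varepsilon$, $g'$ is constant on $D_{R'}$.* Indeed, there $s-\xi_j\le R'$ by (9), while $\zeta_j<\rho\le a-R'$. Hence $\pi(x)=0$.

(b) *We have $g(\bar x)=0$, and $g(x)\ge\frac12(\frac34t-\xi_j(x))$ for all $x$ and $j$.* The first assertion holds because $\zeta_j<t$. For the second, take for $\pi$ half of the $j$th coordinate vector and use $7\eta J=t/4$.

(c) *On the open set $O_i=\{x:|\xi_j(x)|<\tau\text{ for all }j\ge i\}$, we have $\pi_j(x)=0$ for all $j>i$.* Suppose that $\pi_j=\pi_j(x)>0$ for some $j>i$, and transfer this mass from $j$ to $i$. The linear part increases by more than $\pi_j(\zeta_i-\zeta_j-\eta)$.

If $i$ and $j$ have the same first index $b$, then $\zeta_i-\zeta_j\ge\eta$. The total mass is unchanged and no $P_{b,k}$ increases, so $\nu$ does not increase. If their first indices differ, then $\zeta_i-\zeta_j\ge(4\ell+1)\eta$, while $\frac\eta2\nu^2$ increases by at most
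$$\eta\sqrt{2\ell}\cdot2\pi_j\sqrt{2\ell}=4\ell\eta\pi_j.$$
Both cases contradict maximality.

*Step 4: Membership in $\mathcal F(B)$.* Put

$$\lambda=8C_3\rho^q/t,\qquad f=\Psi+\lambda g.$$

Condition (3) holds because $g$ is convex. Take $\chi_0=2C_2$ and $\ell=\lfloor\chi/(2C_2)\rfloor$. Then $\ell\ge\max(1,\chi/(4C_2))$. For small $\varepsilon$ we have $\chi\rho^{q-p}\le M(0)$. Since also $\chi r^{q-p}\le M(r)$, the constant in (13) is at most $M(r)/2$ for every $r$.

By (16), the Hölder constant of $\lambda g'$ is at most

$$C\rho^qt^{-p}J^\delta=C_4\,\rho^{q-p}\ell^{-p/q}J^\gamma.$$

Let $L$ be the largest even integer for which this is at most $M(R)/4$. For small $\varepsilon$ we then have $L\ge2$ and

$$J\ge cN(\varepsilon).\tag{17}$$

Condition (2) now follows from (a) when $r\le R'$, and from $M(R)/4\le M(r)/2$ when $r\ge R'$.

By (14) and (b), the minimum point satisfies $f(x_0)\le f(\bar x)=C_3\rho^q=\lambda t/8$. Since $\Psi\ge0$, property (b) yields

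$$\xi_j(x_0)\ge t/2\qquad(j=1,\dots,J).\tag{18}$$

Next, for every $x$,
$$\min_j\xi_j(x)\le\min_{b\le L}\|z_b\|\le L^{-1/q}\|x-x^a\|.$$
Using (b), (14) and $\lambda L^{-1/q}=8C_3\rho^{q-1}$, we obtain

$$\frac1q\|x_0-x^a\|^q-4C_3\rho^{q-1}\|x_0-x^a\|\le C_3\rho^q.$$

Thus $\|x_0\|\le a+C\rho\le R$ for small $\varepsilon$. We have shown that $f\in\mathcal F(B)$ for every choice of the branches.

*Step 5: The choice of the branches.* Let $v_1,\dots,v_J$ be the vertices of the branches in the order of Step 1. For $0\le i\le J$, obtain $f^{(i)}$ from $f$ by two changes:

- in the definition of $g$, require $\pi_j=0$ for $j>i$;
- in the $Q_b$, delete the terms $e(\xi_{j-1},\xi_j)$ with $j>i$.

Then $f^{(i)}$ is continuous and depends only on $v_1,\dots,v_i$, and $f^{(J)}=f$. By (c) and the choice of $\tau$,

$$f^{(i)}=f\quad\text{on }O_k\qquad(1\le k\le i\le J).\tag{19}$$

Fix a randomized method, and let $x_n^{(i)}$ be its points for $f^{(i)}$. We choose the vertices successively. When $v_1,\dots,v_{j-1}$ have been chosen, the random points $x_1^{(j-1)},\dots,x_j^{(j-1)}$ are determined. There are infinitely many candidates for $v_j$: the successors of $v_{j-1}$, or the vertices of the first level if a new branch begins. The coordinates of any element of $B$ at these candidates tend to $0$. By dominated convergence, we can choose $v_j$ so that

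$$|\xi_j(x_k^{(j-1)})|<\tau\qquad(k=1,\dots,j)\tag{20}$$

with probability at least $1-1/(10J)$. With probability at least $9/10$, then, (20) holds for all $j$.

On this event we claim that the points $x_n$ of the method for $f$ satisfy

$$x_n=x_n^{(i)}\quad(n-1\le i\le J),\qquad x_n\in O_n,$$

for $n=1,\dots,J$. For each $n$, the second assertion follows from the first and (20). The first is clear for $n=1$. Suppose both hold up to $n$, and let $i\ge n$. By (19), $f^{(i)}$ and $f$ agree near $x_1,\dots,x_n$, so $x_{n+1}^{(i)}=x_{n+1}$. This proves the claim.

Finally, let $n\le J/2$. Since $x_n\in O_n$, we have $|\xi_{b,1}(x_n)|<\tau<t/4$ for $L/2<b\le L$. By (18), (5) and (9),

$$\|x_n-x_0\|\ge(L/2)^{1/q}\,\frac t4=\frac{2^{-1/q}\rho}4>\varepsilon.$$

In view of (17), the theorem is proved. ∎

*Remark 4.* For methods that keep their points in a fixed ball $D_r$, the lower bound holds already in a finite-dimensional subspace of $B$, whose dimension depends on $\varepsilon$ and $r$. By (6), each $z_b$ then has at most $\ell r^2/\tau^2$ coordinates of modulus $\ge\tau$. Averaging shows that $v_j$ can be found among the first $\lceil10J^2\ell r^2/\tau^2\rceil$ candidates. The proof applies without change to the subspace spanned by the coordinate $s$ and the corresponding vertices in the first $L$ copies of $X$.
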